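# LOCAL BOUNDEDNESS AND THE NECESSITY OF COERCIVITY FOR STRONG VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For three classes of bifunctions on a locally bounded space, Ansari, Farajzadeh and Schaible proved that a strong vector equilibrium problem with a nonempty bounded solution set must be coercive. We replace the bounded neighborhood in their coercivity condition by an arbitrary bounded set and ask which spaces can then be allowed. Their result without monotonicity holds in an F-space if and only if the space is locally bounded. The same is true of their quasimonotone result among locally pseudoconvex F-spaces. Their pseudomonotone result, in contrast, extends to every metrizable space of density less than the bounding number $\mathfrak b$, and in particular to every separable metrizable space. This bound is sharp: the result fails in every non-normable reflexive Fréchet space of density at least $\mathfrak b$.

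*Mathematics Subject Classification*: 49J40, 46A04, 46A16.

*Key words and phrases*: Vector equilibrium problems, Coercivity conditions, Locally bounded spaces, Fréchet spaces, Bounding number.

## 1. Introduction

Let $K$ be a nonempty convex set in a real Hausdorff topological vector space $X$, let $C$ be a closed convex pointed cone in a topological vector space $Y$, and let $f:K\times K\to Y$. The *strong vector equilibrium problem* (in short, SVEP) and its *dual* have the solution sets

$$S_K=\{x\in K: f(x,y)\in C\ \ \forall y\in K\},\qquad S_K^D=\{x\in K: f(y,x)\in -C\ \ \forall y\in K\}.$$

The scalar equilibrium problem is the case $Y=\mathbb R$, $C=[0,\infty)$.

Coercivity conditions are used to prove existence on unbounded sets, and the best of them are also necessary. In reflexive Banach spaces such conditions were studied for variational inequalities in [3, 9] and for equilibrium problems in [4, 12]. For later work on coercivity and existence, see [7, 8, 10, 19].

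Ansari, Farajzadeh and Schaible [2] passed to SVEP in *locally bounded* spaces, that is, spaces with a bounded neighborhood of $0$. Their Condition C is the following condition with $B=K\cap\overline V$, where $V$ is a bounded open neighborhood of $0$.

**Condition B.** There is a bounded set $B\subseteq K$ such that

$$\forall x\in K\setminus B,\ \exists y\in B\ \text{ with } f(x,y)\notin C.$$

Condition B is preserved when $B$ is enlarged, so in a locally bounded space it is equivalent to Condition C. It makes sense in every space, and it forces $S_K$ to be bounded. When $S_K\ne\emptyset$ and $X$ is locally bounded, the converse is proved in Proposition 4, Theorem 4 and Theorem 2 of [2]. We denote the corresponding classes of bifunctions by $\mathcal A$ (no monotonicity), $\mathcal Q$ (quasimonotone) and $\mathcal P$ (pseudomonotone). They are defined in Section 2.

The purpose of this paper is to find out how far local boundedness can be relaxed in these three results. We prove the following.

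- For $\mathcal A$, the converse holds in an F-space exactly when the space is locally bounded (Theorem 1).
- For $\mathcal Q$, the same characterization holds among locally pseudoconvex F-spaces, a class containing all Fréchet and all quasi-Banach spaces (Theorem 2).
- For $\mathcal P$, the converse holds in all metrizable spaces of density less than $\mathfrak b$ (Theorem 3). It holds in a reflexive Fréchet space exactly when the space is normable or has density less than $\mathfrak b$ (Theorem 4).

As a consequence we identify all Fréchet spaces in which, for the class $\mathcal P$, coercivity is equivalent to having a nonempty bounded solution set (Theorem 5). To our knowledge, [2] is the closest earlier work, and the necessity of Condition B has not been examined outside locally bounded spaces.

## 2. Preliminaries and Basic Results

For $x\in K$ put

$$\Gamma(x)=\{y\in K:f(x,y)\in -C\},\qquad N(x)=\{y\in K:f(x,y)\notin C\}.$$

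Thus $x\in S_K$ means $N(x)=\emptyset$, and $S_K^D=\bigcap_{x\in K}\Gamma(x)$. We use the terminology of [2].

**Definition 1.** The bifunction $f$ is

(i) *upper sign continuous* if $f(x,y)\in C$ whenever $f(u,y)\in C$ for all $u$ in the open segment $]x,y[$;

(ii) *$C$-quasimonotone* if $f(x,y)\notin -C$ implies $f(y,x)\in -C$;

(iii) *$C$-pseudomonotone* if $f(x,y)\notin -C$ implies $f(y,x)\in -C\setminus\{0\}$.

**Definition 2.** Suppose that $f(x,x)=0$ for all $x\in K$ and that

$$y\in N(x),\ z\in\Gamma(x),\ 0<s<1\quad\Longrightarrow\quad sy+(1-s)z\in N(x).\tag{1}$$

We write

(i) $f\in\mathcal A$ if $\{x\in K:f(x,y)\in C\}$ is convex for every $y\in K$;

(ii) $f\in\mathcal Q$ if $f$ is upper sign continuous and $C$-quasimonotone, every $\Gamma(x)$ is convex and closed in $K$, and $S_K^D\neq\emptyset$;

(iii) $f\in\mathcal P$ if $f$ is upper sign continuous and $C$-pseudomonotone, and every $\Gamma(x)$ is convex and closed in $K$.

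The space $X$ has the *necessity property* for one of these classes if Condition B holds whenever $K\subseteq X$ is closed and convex, $f$ belongs to the class, and $S_K$ is nonempty and bounded.

**Remark 1.** The necessity property passes to closed subspaces. All our counterexamples are real-valued and convex in the second variable, which implies (1). Multiplying them by an element of $C\setminus\{0\}$ gives counterexamples for any nonzero cone $C$.

The first lemma collects facts from [2]. We include short proofs.

**Lemma 1.** (a) *If $f\in\mathcal P$, then $S_K=S_K^D$.*

(b) *Locally bounded spaces have the necessity property for $\mathcal A$, $\mathcal Q$ and $\mathcal P$.*

*Proof.* (a) Since $C$ is pointed, pseudomonotonicity gives

$$x\notin\Gamma(u)\quad\Longrightarrow\quad u\in\Gamma(x)\cap N(x).\tag{2}$$

Hence $S_K\subseteq S_K^D$. Let $z\in S_K^D$, $y\in K$ and $u\in\,]z,y[$. If $y\in N(u)$, then (1) gives $u\in N(u)$, which is false. So $f(u,y)\in C$ for all such $u$, and upper sign continuity gives $f(z,y)\in C$.

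(b) Let $V$ be a bounded balanced neighborhood of $0$. For $\mathcal Q$ and $\mathcal P$, take $x_0\in S_K^D$. By (1),

$$y\in N(x),\ 0<s\le1\quad\Longrightarrow\quad x_0+s(y-x_0)\in N(x).\tag{3}$$

Therefore $B=S_K\cup(K\cap(x_0+V))$ works.

For $\mathcal A$, take $x_0\in S_K$, enlarge $V$ so that $S_K\subseteq x_0+V$, and put $B=K\cap(x_0+3V+V)$. If $x\in K\setminus B$, the segment $[x_0,x]$ contains a point $z\in x_0+(3V\setminus V)$. Then $N(z)\ne\emptyset$. Since $z\in\Gamma(z)$, (1) gives $y\in N(z)\cap(z+V)\subseteq B$. Now $f(x_0,y)\in C$ and $f(z,y)\notin C$, so $f(x,y)\notin C$. ∎

An *F-space* is a complete metrizable topological vector space, and a *Fréchet space* is a locally convex F-space. We write $\operatorname{dens}K$ for the least cardinality of a dense subset of $K$, and $\mathbb N=\{1,2,\dots\}$. If $X$ is metrizable, we fix a base $(V_n)$ of balanced neighborhoods of $0$. The sets

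$$B_h=\bigcap_n h(n)V_n,\qquad h\in\mathbb N^{\mathbb N},$$

are bounded, and every bounded set lies in one of them.

The *bounding number* $\mathfrak b$ is the least cardinality of a family $G\subseteq\mathbb N^{\mathbb N}$ such that

$$\forall h\in\mathbb N^{\mathbb N},\ \exists g\in G\ \text{ with }\ \sup_n g(n)/h(n)=\infty.\tag{4}$$

Replacing $h(n)$ by $nh(n)$ shows that this agrees with the usual definition by eventual domination. The cardinal $\mathfrak b$ is regular, $\aleph_1\le\mathfrak b\le 2^{\aleph_0}$, and Martin's axiom implies $\mathfrak b=2^{\aleph_0}$ (see [5]).

For $0<p\le1$, a *$p$-seminorm* is an absolutely homogeneous function $\|\cdot\|:X\to[0,\infty)$ whose $p$-th power is subadditive. It is then a $q$-seminorm for all $0<q\le p$. An F-space is *locally pseudoconvex* if its topology is defined by a sequence of $p_n$-seminorms. Locally bounded F-spaces are of this kind by the Aoki–Rolewicz theorem (see [16]).

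For ordinary seminorms the next lemma follows from the Hahn–Banach theorem, which is not available when $p<1$. We use instead a lower semicontinuous regularization, an idea from Kalton's work on basic sequences [14].

**Lemma 2.** *Let $|\cdot|$ and $\|\cdot\|$ be $p$-seminorms on a vector space, with $\|\cdot\|$ unbounded on $\{x:|x|\le1\}$. Then there is a convex set $A$ such that $\|a\|\ge1$ for all $a\in A$ and $\inf_{a\in A}|a|=0$.*

*Proof.* Put

$$\|x\|_*=\sup_{\varepsilon>0}\ \inf\{\|y\|:|x-y|<\varepsilon\}.$$

This is a $p$-seminorm, it is lower semicontinuous with respect to $|\cdot|$, and $\|\cdot\|_*\le\|\cdot\|$.

Suppose first that $\|\cdot\|_*\le M|\cdot|$ for some $M>0$. Choose $w_0$ with $|w_0|\le1$ and $\|w_0\|^p\ge1+4M^p$. Given $w_j$ with $|w_j|^p\le2^{-j}$, the definition of $\|w_j\|_*$ provides $y_j$ with

$$\|y_j\|^p\le 2^{1-j}M^p,\qquad |w_j-y_j|^p\le2^{-j-1}.$$

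Put $w_{j+1}=w_j-y_j$ and $A=\operatorname{co}\{w_j:j\ge0\}$. Every $a\in A$ has the form $w_0-\sum s_jy_j$, a finite sum with $0\le s_j\le1$. Hence $\|a\|^p\ge\|w_0\|^p-4M^p\ge1$.

If there is no such $M$, there are vectors $w$ with $|w|$ arbitrarily small and $\|w\|_*$ arbitrarily large. We construct $w_j$ with $|w_j|\le1/j$ such that $\|\cdot\|_*>1$ on $P_j=\operatorname{co}\{w_1,\dots,w_j\}$. Then $A=\bigcup_jP_j$ is as required.

The choice of $w_1$ is clear. Given $P_j$, compactness and lower semicontinuity yield $\delta>0$ such that $\|a+v\|_*>1$ whenever $a\in P_j$ and $|v|^p\le\delta$. Take $s_0\in\,]0,1[$ with $|s_0a|^p\le\delta/2$ on $P_j$. Choose $w=w_{j+1}$ with

$$|w|\le\frac1{j+1},\qquad |w|^p\le\frac\delta2,\qquad \|s_0w\|_*^p>1+\sup_{a\in P_j}\|a\|_*^p.$$

Let $a\in P_j$ and $0\le s\le1$. Then $\|(1-s)a+sw\|_*>1$. For $s\le s_0$ this follows from $|sw-sa|^p\le\delta$, and for $s\ge s_0$ from the $p$-triangle inequality. ∎

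The following proposition supplies the convex set on which our main counterexamples are built.

**Proposition 1.** *Let $E$ be a locally pseudoconvex F-space that is not locally bounded. There are a closed convex set $L\subseteq E$ with $0\in L$ and concave upper semicontinuous functions $\mu_n:L\to[0,\infty)$ such that:*

(i) *$L$ contains no half-line issuing from $0$;*

(ii) *each $\mu_n$ is bounded on bounded subsets of $L$;*

(iii) *for every $g\in\mathbb N^{\mathbb N}$ there is $x\in L$ with $\mu_n(x)\ge g(n)$ for all $n$.*

*Proof.* Define the topology by $p_n$-seminorms $\|\cdot\|_1\le\|\cdot\|_2\le\cdots$ with $p_1\ge p_2\ge\cdots$. None of their unit balls is bounded. After passing to a subsequence, we may assume that $\|\cdot\|_{n+1}$ is unbounded on the unit ball of $\|\cdot\|_n$. By Lemma 2 there are convex sets $A_n$ on which $\|\cdot\|_{n+1}\ge1$, and points $a_{n,i}\in A_n$ with

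$$\|i\,a_{n,i}\|_n^{p_n}\le2^{-n-i},\qquad n,i\in\mathbb N.\tag{5}$$

Let $T$ be the set of arrays $t=(t_{n,i})$ such that $0\le t_{n,i}\le i$, all sums $m_n(t)=\sum_it_{n,i}$ are finite, and

$$t_{n,i}\,\|a_{n,i}\|_{l+1}\le2^{-(n+i+1)/p_{l+1}}\,m_l(t)\qquad\text{for all } i \text{ and all } n<l.\tag{6}$$

These inequalities are linear in $t$, so $T$ is convex. Also $0\in T$.

Fix $l$ and write $q=p_{l+1}$. By (6) and (5), every $t\in T$ satisfies

$$\|t_{n,i}a_{n,i}\|_{l+1}^q\le\begin{cases}2^{-n-i-1}m_l(t)^q,&n<l,\\ 2^{-n-i},&n>l.\end{cases}\tag{7}$$

Applying (6) with $(l,l+1)$ in place of $(n,l)$, we also get

$$t_{l,i}\le\|t_{l,i}a_{l,i}\|_{l+1}\le2^{-i/q}\,m_{l+1}(t).\tag{8}$$

Since $E$ is complete and $l$ is arbitrary, $J(t)=\sum_{n,i}t_{n,i}a_{n,i}$ converges unconditionally. It defines an affine map $J:T\to E$ with $J(0)=0$.

For $h\in\mathbb N^{\mathbb N}$ let $T_h=\{t\in T:m_n(t)\le h(n)\ \forall n\}$, with the topology of coordinatewise convergence. If a sequence $t^k\in T_h$ converges coordinatewise to $t$, then $m_l(t^k)\to m_l(t)$ by (8) and dominated convergence. Thus (6) passes to the limit and $t\in T_h$. So $T_h$ is a closed subset of the compact metrizable space $\prod_{n,i}[0,i]$, and each $m_l$ is continuous on it. By (7) and (8) the series for $J$ converges uniformly on $T_h$, so $J$ is continuous there too.

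Convexity of $A_l$ gives $\|\sum_it_{l,i}a_{l,i}\|_{l+1}\ge m_l(t)$. Together with (7), this yields

$$m_l(t)^q\le\|J(t)\|_{l+1}^q+\tfrac12m_l(t)^q+1,$$

that is,

$$m_l(t)^q\le2\|J(t)\|_{l+1}^q+2.\tag{9}$$

Hence the preimage under $J$ of any bounded set lies in some $T_h$.

Put $L=J(T)$ and $\mu_n(x)=\sup\{m_n(t):t\in T,\ J(t)=x\}$. Then $L$ is convex, $\mu_n$ is concave, and (9) gives (ii). If $J(t^k)\to x$, then all $t^k$ lie in one $T_h$. A subsequence therefore converges to some $t\in T_h$, with $J(t)=x$ and $m_n(t^k)\to m_n(t)$ along it. This shows that $L$ is closed and that $\mu_n$ is upper semicontinuous.

For (i), suppose that $kx=J(t^k)$ for all $k\in\mathbb N$. The arrays $t^k/k$ belong to $J^{-1}(x)$, hence to one $T_h$, and tend to $0$ coordinatewise. So $x=J(0)=0$.

For (iii), let row $l$ of $t$ have the single nonzero entry $t_{l,i_l}=i_l$. Choose $i_l\ge g(l)$ recursively, so large that the finitely many nontrivial inequalities (6) with this $l$ hold. Then $t\in T$, and $x=J(t)$ is as required. ∎

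We denote by $\varphi(x)=\inf\{r>0:x\in rL\}$ the gauge of $L$. On $L$ it is convex, lower semicontinuous and at most $1$, and $\varphi(sx)=s\varphi(x)$ for $0\le s\le 1$. By (i), it vanishes only at $0$.

The last two lemmas are needed only for Theorem 4. The first is a transfinite form of Mazur's construction of basic sequences.

**Lemma 3.** *Let $X$ be a non-normable Fréchet space whose points cannot be separated by fewer than $\mathfrak b$ continuous linear functionals. Then $X$ has a closed subspace isomorphic to $E\times Z$, where $E$ is a non-normable Fréchet space and $Z$ admits a continuous linear injection into $c_0(\mathfrak b)$ whose range contains all unit vectors.*

*Proof.* Let $(\|\cdot\|_n)$ be an increasing sequence of seminorms defining the topology. Each of their unit balls contains an unbounded sequence. The closed span $E$ of these sequences is separable and not normable.

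We choose $z_\alpha\ne0$, $\alpha<\mathfrak b$, recursively. Let $M_\alpha=\operatorname{span}(E\cup\{z_\beta:\beta<\alpha\})$, and take a dense subset of $M_\alpha$ of cardinality at most $|\alpha|+\aleph_0$. For each $d$ in this subset and each $n$, choose a linear functional $\psi$ on $X$ with $|\psi|\le\|\cdot\|_n$ and $\psi(d)=\|d\|_n$. At most $|\alpha|+\aleph_0<\mathfrak b$ functionals have been chosen up to and including this stage. Let $z_\alpha\neq0$ be annihilated by all of them. Then, for all $n$ and $\alpha$,

$$\|x\|_n\le\|x+y\|_n\qquad\text{for }x\in M_\alpha,\ y\in\operatorname{span}\{z_\beta:\beta\ge\alpha\}.\tag{10}$$

Since $\mathfrak b$ is regular and uncountable, we may pass to a subfamily of the same order type and rescale so that $\|z_\alpha\|_k=1$ for a fixed $k$. Let $Z$ be the closed span of the $z_\alpha$. By (10) with $\alpha=0$, the sum $E+Z$ is isomorphic to $E\times Z$. It is therefore complete, and so closed.

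By (10), the $z_\alpha$ are linearly independent, and the projections $\pi_\alpha$ that retain the indices below $\alpha$ increase no seminorm. They extend to an equicontinuous family on $Z$, with $\pi_0=0$ and $\pi_{\mathfrak b}$ the identity. Write $(\pi_{\alpha+1}-\pi_\alpha)z=z_\alpha^*(z)z_\alpha$. Then $|z_\alpha^*(z)|\le2\|z\|_k$. By density, $z\mapsto(z_\alpha^*(z))_\alpha$ maps $Z$ continuously into $c_0(\mathfrak b)$, and it sends the $z_\alpha$ to the unit vectors.

For a limit ordinal $\alpha\le\mathfrak b$, equicontinuity gives $\pi_\beta z\to\pi_\alpha z$ as $\beta\uparrow\alpha$. If all $z_\alpha^*(z)$ vanish, transfinite induction now shows that $z=\pi_{\mathfrak b}z=0$. ∎

The next lemma is known (compare [6]). We give a direct proof.

**Lemma 4.** *If a family $\Phi$ of continuous linear functionals, of infinite cardinality $\kappa$, separates the points of a reflexive Fréchet space $X$, then $\operatorname{dens}X\le\kappa$.*

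*Proof.* Fix increasing seminorms $\|\cdot\|_n$ defining the topology. The topology $\tau$ generated by $\Phi$ has a base of cardinality at most $\kappa$. For each finite sequence $s=(s_1,\dots,s_n)$ in $\mathbb N$, choose a $\tau$-dense subset $D_s$ of $\{x:\|x\|_j\le s_j,\ j\le n\}$ with $|D_s|\le\kappa$.

Let $x\in X$ and choose $g\in\mathbb N^{\mathbb N}$ with $\|x\|_n\le g(n)$. For each $n$ and each $\tau$-neighborhood $U$ of $x$, pick $x_{n,U}\in U\cap D_{(g(1),\dots,g(n))}$. For every $j$, this net eventually satisfies $\|x_{n,U}\|_j\le g(j)$. Along a universal subnet, $\theta(\psi)=\lim\psi(x_{n,U})$ therefore defines a linear functional on the dual that is bounded on equicontinuous sets.

These are the bounded sets of the strong dual, which is bornological because $X$ is a reflexive Fréchet space [18, IV.6.6]. So $\theta$ is strongly continuous, and by reflexivity it is evaluation at a point of $X$. That point agrees with $x$ on $\Phi$, so it equals $x$. Thus $\bigcup_sD_s$ is weakly dense, and its rational span is dense. ∎

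## 3. Necessity of Coercivity for SVEP without Local Boundedness

We begin by showing that Proposition 4 of [2] extends to no further F-space.

**Theorem 1.** *An F-space $X$ has the necessity property for $\mathcal A$ if and only if it is locally bounded. If it is not, there is a skew-symmetric bilinear form $f$ on $K=X$, not necessarily continuous, for which $S_K=\{0\}$ and Condition B fails.*

*Proof.* By Lemma 1 we may assume that $X$ is not locally bounded. Then $X$ is infinite-dimensional and its bounded sets are nowhere dense. The span of a bounded set is a countable union of bounded sets, so by Baire's theorem it is a proper subspace.

Let $X_0$ be a closed separable infinite-dimensional subspace. The Mycielski–Kuratowski theorem [15, Theorem 19.1] states that, given dense open sets $R_n\subseteq X_0^n$, there is a Cantor set all of whose $n$-tuples of distinct points lie in $R_n$. Taking for $R_n$ the linearly independent $n$-tuples, we obtain a linearly independent compact set $\Delta$ of cardinality $2^{\aleph_0}$.

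For each $h\in\mathbb N^{\mathbb N}$ choose a nonzero linear functional $\lambda_h$ on $X$ that vanishes on $B_h\cup\Delta$. The span $\Lambda$ of these functionals has dimension at most $2^{\aleph_0}$. So there is a linear injection $j:\Lambda\to\operatorname{span}\Delta$ whose range has infinite codimension in $\operatorname{span}\Delta$. Write, algebraically,

$$X=j\Lambda\oplus W_0\oplus W_1,\qquad\text{where }\ j\Lambda\oplus W_0=\bigcap_{\lambda\in\Lambda}\ker\lambda.$$

The space $W_0$ is infinite-dimensional. Splitting a Hamel basis into pairs gives a nondegenerate skew-symmetric form $a$ on it. For $x=j\lambda+w_0+w_1$ and $y=j\lambda'+w_0'+w_1'$ put

$$f(x,y)=\lambda(y)-\lambda'(x)+a(w_0,w_0').$$

This form is bilinear and skew-symmetric, so $f\in\mathcal A$. Note that $f(j\lambda,\cdot)=\lambda$.

Let $x\in S_K$, so that $f(x,\cdot)=0$. Testing with $y\in j\Lambda$ gives $w_1=0$, and testing with $y\in W_0$ gives $w_0=0$. Then $\lambda=f(x,\cdot)=0$. Hence $S_K=\{0\}$.

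A bounded set $B$ lies in some $B_h$. For large $r$, the point $x=r\,j\lambda_h$ is outside $B$, while $f(x,\cdot)=r\lambda_h$ vanishes on $B$. So Condition B fails. ∎

For Theorem 4 of [2] the sets $\Gamma(x)$ must be closed, and an algebraic construction no longer suffices. We use Proposition 1.

**Theorem 2.** *A locally pseudoconvex F-space $X$ has the necessity property for $\mathcal Q$ if and only if it is locally bounded. If it is not, there are a closed convex set $K\subseteq X$ and a real-valued $f\in\mathcal Q$, convex and lower semicontinuous in the second variable, for which $S_K=S_K^D=\{0\}$ and Condition B fails.*

*Proof.* By Lemma 1 we may assume that $X$ is not locally bounded. Let $K=L$ be given by Proposition 1. For $x,y\in L$ and $0\le s<1$ put

$$L_s(x)=sx+(1-s)L,\qquad \rho(x,y)=\sup\{s\in[0,1[\ :y\in L_s(x)\}.$$

The sets $L_s(x)$ are closed and decrease with $s$, and $L_0(x)=L$. Moreover,

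$$\theta L_s(x)+(1-\theta)L_{s'}(x)=L_{\theta s+(1-\theta)s'}(x),\qquad 0\le\theta\le1.$$

Hence $\rho(x,\cdot)$ is nonnegative, upper semicontinuous and concave. Define

$$f(x,y)=\max\{\varphi(y)-\varphi(x),\ -\rho(x,y)\}.$$

Then $f(x,x)=0$, the function $f(x,\cdot)$ is convex and lower semicontinuous, and

$$\Gamma(x)=\{y\in L:\varphi(y)\le\varphi(x)\}.$$

In particular $f$ is quasimonotone and $S_K^D=\{0\}$. Also $f(0,\cdot)\ge0$, while $f(x,x/2)<0$ for $x\ne0$. So $S_K=\{0\}$.

To check upper sign continuity, let $f(x,y)<0$. Then $\varphi(y)<\varphi(x)$ and $y\in\,]x,z[$ for some $z\in L$. For $u\in\,]x,y[$ close to $x$, lower semicontinuity gives $\varphi(y)<\varphi(u)$. Since $y\in\,]u,z[$, we also have $\rho(u,y)>0$. Thus $f(u,y)<0$, and $f\in\mathcal Q$.

Let $B\subseteq L$ be bounded. Choose $h\in\mathbb N^{\mathbb N}$ with $\mu_n\le h(n)$ on $B$, and $x\in L$ with $\mu_n(x)\ge nh(n)$ for all $n$. Then $x\notin B$. If $f(x,y)<0$ for some $y\in B$, then $y=sx+(1-s)z$ with $0<s<1$ and $z\in L$. As $\mu_n$ is concave and nonnegative,

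$$h(n)\ge\mu_n(y)\ge s\mu_n(x)\ge s\,n\,h(n)\qquad\text{for all }n,$$

which is impossible. So Condition B fails. ∎

The pseudomonotone case is different. The next result extends the necessity part of Theorem 2 of [2] to many spaces that are not locally bounded. The scaling step is Mackey's countability argument. For the role of $\mathfrak b$ in the study of bounded sets, see [17].

**Theorem 3.** *Let $X$ be metrizable, and let $K\subseteq X$ be convex with $\operatorname{dens}K<\mathfrak b$ (for example, separable). If $f\in\mathcal P$ and $S_K$ is nonempty and bounded, then Condition B holds.*

*Proof.* By Lemma 1, $S_K=S_K^D$. Fix $x_0$ in this set. The relatively open sets $K\setminus\Gamma(u)$, $u\in K$, cover $K\setminus S_K$. The metrizable space $K$ has a base of cardinality less than $\mathfrak b$. So there is $D\subseteq K$ with $|D|<\mathfrak b$ such that the sets with $u\in D$ already cover $K\setminus S_K$. By (2),

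$$N(x)\cap D\ne\emptyset\qquad\text{for all }x\in K\setminus S_K.\tag{11}$$

For $u\in D$ choose $g_u\in\mathbb N^{\mathbb N}$ with $u-x_0\in B_{g_u}$. Since $|D|<\mathfrak b$, there are $h\in\mathbb N^{\mathbb N}$ and constants $c_u\ge1$ with $g_u\le c_uh$. The points $x_0+(u-x_0)/c_u$ then lie in $K\cap(x_0+B_h)$. By (3) and (11), Condition B holds with $B=S_K\cup(K\cap(x_0+B_h))$. ∎

**Remark 2.** The conclusion also holds for $f\in\mathcal Q$ if every $N(x)$ is open in $K$. Indeed, we may take $x_0\in S_K^D$, and any dense set $D$ satisfies (11). Thus, in a separable space, the examples of Theorems 1 and 2 cannot be made continuous in the second variable.

Metrizability cannot be omitted from Theorem 3.

**Example 1.** Let $K=X$ be the space of finitely supported real sequences with its finest locally convex topology. It is separable, and its bounded sets are finite-dimensional. The form $f(x,y)=\sum_n(x_{2n-1}y_{2n}-x_{2n}y_{2n-1})$ belongs to $\mathcal P$, and $S_K=\{0\}$. Given a bounded set $B$, the unit vector $e_k$ with $k$ large lies outside $B$ and satisfies $f(e_k,\cdot)=0$ on $B$.

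We now show that the density bound is sharp. Coordinates will be indexed by rates of growth, an idea that goes back to Amemiya's Fréchet space without a total bounded set [1].

**Proposition 2.** *Let $E$ be a locally pseudoconvex F-space that is not locally bounded. Let $Z$ be a topological vector space with a continuous linear injection into $c_0(\mathfrak b)$ whose range contains all unit vectors. Then there are a closed convex set $K\subseteq E\times Z$ and a real-valued $f\in\mathcal P$ for which $S_K=\{0\}$ and Condition B fails. Moreover, $f(x,y)=-f(y,x)$, and $f(x,\cdot)$ is convex and lower semicontinuous.*

*Proof.* Let $G$ be a family of cardinality $\mathfrak b$ satisfying (4). Splitting the index set into two copies of $G$, write the injection as

$$z\mapsto(\xi(z),\eta(z))\in c_0(G)\times c_0(G).$$

Let $u_g,v_g\in Z$ be the preimages of $(e_g,0)$ and $(0,e_g)$. With $L$ and $\mu_n$ from Proposition 1, put

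$$K=\Big\{(w,z)\in L\times Z:\ \sum_{g\in G}|\eta_g(z)|\le1,\ \ g(n)|\eta_g(z)|\le\mu_n(w)\ \ \forall g\in G,\ n\in\mathbb N\Big\}.$$

This set is closed and convex, because the $\mu_n$ are upper semicontinuous and concave. It contains $(0,ru_g)$ for all real $r$. For $x=(w,z)$ and $y=(w',z')$ in $K$ define

$$f(x,y)=\sum_g\eta_g(z)\xi_g(z')-\sum_g\xi_g(z)\eta_g(z')+\varphi(w')^2-\varphi(w)^2.$$

The first sum is continuous in $y$ since $\eta(z)\in\ell^1(G)$. The second is a uniform limit on $K$ of finite sums, since $\xi(z)\in c_0(G)$ and $\|\eta(z')\|_1\le1$. So it is continuous in $y$ as well. Hence $f(x,\cdot)$ is convex and lower semicontinuous. The identity $f(x,y)=-f(y,x)$ gives pseudomonotonicity and upper semicontinuity in $x$. Thus $f\in\mathcal P$.

Clearly $0\in S_K$. Let $x=(w,z)\in S_K$. Testing with $y=0$ gives $w=0$, and testing with $y=(0,\pm u_g)$ gives $\eta_g(z)=0$. Choose $w_g\in L$ with $\mu_n(w_g)\ge g(n)$ for all $n$. For $0<\varepsilon\le1$, the points $y=\varepsilon(w_g,\pm v_g)$ lie in $K$, so

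$$0\le f(x,y)\le\mp\,\varepsilon\,\xi_g(z)+\varepsilon^2.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\xi_g(z)=0$. By injectivity $z=0$. Hence $S_K=\{0\}$.

Let $B\subseteq K$ be bounded. There is $h\in\mathbb N^{\mathbb N}$ with $\mu_n(w')\le h(n)$ for all $(w',z')\in B$ and all $n$. Take $g\in G$ with $\sup_ng(n)/h(n)=\infty$. The definition of $K$ forces $\eta_g(z')=0$ on $B$. For large $r$, the point $x=(0,ru_g)$ is outside $B$, and $f(x,y)=\varphi(w')^2\ge0$ for all $y=(w',z')\in B$. So Condition B fails. ∎

**Theorem 4.** *Let $X$ be a Fréchet space.*

(a) *If $X$ is not normable and its points cannot be separated by fewer than $\mathfrak b$ continuous linear functionals, then $X$ does not have the necessity property for $\mathcal P$.*

(b) *If $X$ is reflexive, then it has the necessity property for $\mathcal P$ if and only if it is normable or $\operatorname{dens}X<\mathfrak b$.*

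*Proof.* Part (a) follows from Lemma 3 and Proposition 2. In (b), sufficiency follows from Lemma 1 and Theorem 3. If $X$ is not normable and $\operatorname{dens}X\ge\mathfrak b$, then (a) applies by Lemma 4. ∎

We can now say exactly which Fréchet spaces admit a two-sided coercivity criterion of the kind known for reflexive Banach spaces [4, 12]. The existence half is the usual KKM argument.

**Theorem 5.** *For a Fréchet space $X$ the following are equivalent.*

(i) *For every nonempty closed convex $K\subseteq X$ and every $f\in\mathcal P$, the set $S_K$ is nonempty and bounded if and only if Condition B holds.*

(ii) *$X$ is reflexive, and $X$ is normable or $\operatorname{dens}X<\mathfrak b$.*

*Proof.* Assume (i). If $X$ is not reflexive, it has a closed bounded convex subset $K$ that is not weakly compact. By James's theorem [13], some continuous linear functional $\psi$ does not attain its infimum on $K$. Then $f(x,y)=\psi(y-x)$ belongs to $\mathcal P$ and satisfies Condition B with $B=K$, but $S_K=\emptyset$. So $X$ is reflexive, and Theorem 4 gives (ii).

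Assume (ii). By Theorem 4, it remains to show that Condition B implies $S_K\ne\emptyset$. Enlarging $B$, we may assume that it is nonempty, closed and convex, hence weakly compact. The sets $\Gamma(u)$ are weakly closed.

For every finite $A\subseteq K$ we have $\operatorname{co}A\subseteq\bigcup_{u\in A}\Gamma(u)$. Otherwise (2) gives $x\in\operatorname{co}A$ with $A\subseteq\Gamma(x)\cap N(x)$. Then (1) and the convexity of $\Gamma(x)$ give $x\in N(x)$, which is false.

Fan's lemma [11] states that closed subsets $\Gamma(u)$ of a compact convex set, indexed by its points and having this covering property, have a common point. Apply it to the traces of the $\Gamma(u)$ on the weakly compact set $K_A=\operatorname{co}(B\cup A)$. We obtain a dual solution $x$ on $K_A$. By Lemma 1(a), $x$ solves SVEP on $K_A$, so Condition B forces $x\in B$. Thus the weakly compact sets $B\cap\Gamma(u)$, $u\in K$, have the finite intersection property. Therefore $S_K=S_K^D\ne\emptyset$. ∎

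**Example 2.**

(a) The spaces $L^r_{\mathrm{loc}}(\mathbb R)$, $0<r<\infty$, and $C^\infty[0,1]$ are separable, locally pseudoconvex and not locally bounded. They have the necessity property for $\mathcal P$, but not for $\mathcal A$ or $\mathcal Q$. The same holds for the separable F-space $L^0[0,1]$, which contains $\mathbb R^{\mathbb N}$ as a closed subspace.

(b) The space $L^\infty_{\mathrm{loc}}(\mathbb R)$ fails the property for $\mathcal P$ as well. It contains $\mathbb R^{\mathbb N}\times\ell^\infty$, and hence $\mathbb R^{\mathbb N}\times\ell^1(\mathfrak b)$, as a closed subspace. Proposition 2 applies.

(c) The reflexive Fréchet space $\mathbb R^{\mathbb N}\times\ell^2(\aleph_1)$ has the property for $\mathcal P$ if and only if $\mathfrak b>\aleph_1$. This is false under the continuum hypothesis and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$. So the validity in this space of the necessity part of [2, Theorem 2], with Condition B, is independent of ZFC.

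**Remark 3.** We do not know whether local pseudoconvexity can be removed from Theorem 2. For non-reflexive Fréchet spaces, Theorems 3 and 4(a) do not give a complete characterization of the necessity property for $\mathcal P$.
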